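# Safe Learning and Monotone Paths in Configurable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Configurable Markov Decision Process (Conf-MDP), a learner that may not lose performance makes irreversible choices: after climbing one hill, it cannot explore the foot of another. We ask how high such a learner can get when the dynamics are unknown. We study finite Conf-MDPs with known rewards, effective horizon $H$, and models that mix vertex models depending affinely on $d$ unknown parameters.

We propose Lowest-First Iteration (LFI). With high probability, it never falls more than $\varepsilon$ below its own record, and it ends at most $\varepsilon$ below the best monotone path available to a planner who knows the dynamics. It uses $\tilde O(d)$ updates and $\tilde O(d^2H^2/\varepsilon^2)$ episodes, however long that path is. If a bounded reweighting of the initial policy has advantage at least $\varepsilon$, LFI can be made exactly monotone at polynomial cost. It then matches every monotone path that avoids $\varepsilon$-stationary points.

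We also prove two lower bounds. Paths are essentially the best benchmark that can be guaranteed from the performance landscape alone, for every Lipschitz landscape on the simplex that starts above the tolerated loss. Methods that certify the whole segment of each update can need exponentially many updates. Our guarantees are statistical: we give no efficient implementation of LFI.

## 1. Introduction

Markov Decision Processes (Puterman, 2014) describe an agent that chooses a policy in a given environment. Configurable MDPs (Metelli et al., 2018) let it choose part of the environment too, as when a controller and the machine it drives are tuned together. Since a bad setting can damage the machine, Metelli et al. asked that performance never decrease during learning. Their Safe Policy-Model Iteration (SPMI) achieves this when the model space is known. They left the sample-based case open, and they observed that guaranteed improvement can rule out the global optimum. This raises a basic question: *what performance can be learned safely?*

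Earlier work gives two kinds of answer. Monotone methods (Kakade & Langford, 2002; Pirotta et al., 2013; Papini et al., 2022) certify local steps, and on a general landscape they promise only an approximately stationary point. The sample-based method of Metelli et al. (2019) for Conf-MDPs is also local, and global planning is NP-hard (Silva et al., 2019). Safe exploration methods (Sui et al., 2015; Prajapat et al., 2024; 2025) cover a whole connected safe region, but under a *fixed* constraint, so that no experiment forbids a later one. Under monotone improvement, every success raises the floor and can cut off directions that have not yet been examined.

In this paper, we show that this irreversibility can be overcome. Our benchmark is a planner who knows the dynamics and follows the best continuous path of model-policy pairs along which performance does not decrease. We assume that only the vertex models are unknown and that they lie in a known set of affine dimension $d$. Our results are as follows.

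- **Tolerating a loss of $\varepsilon$.** LFI matches the planner up to $\varepsilon$ with $\tilde O(d)$ updates and $\tilde O(d^2H^2/\varepsilon^2)$ episodes (Corollary 5.1).
- **Tolerating no loss.** Suppose a first improvement is visible from the data of the initial policy. With polynomially many episodes, LFI matches every monotone path along which an advantage of $\varepsilon$ remains available (Theorem 5.2).
- **A converse.** Every Lipschitz landscape on the simplex that starts above the tolerated loss is approximately realized by a one-action Conf-MDP in which safe learners cannot appreciably beat nearly monotone paths, unless they use exponentially many episodes (Theorem 6.1).
- **The need to jump.** On some instances where LFI is polynomial, SPMI needs exponentially many updates, whatever its targets and even with known dynamics (Theorem 6.2).

The algorithm rests on one rule: among the pairs that are certified safe and still informative, deploy the *worst*. The rule resembles flooding algorithms for bottleneck paths. Our statistical tools are standard: likelihood confidence sets (Zhang, 2006; Liu et al., 2023) and an eluder argument (Russo & Van Roy, 2013). Examining the first uncertain point of a path is familiar from safe exploration. The new ingredients are the control of a rising floor and the construction that removes the tolerance.

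Section 2 defines the learning problem and Section 3 gives three bounds on episode distributions. Section 4 presents LFI, which is analyzed in Section 5. Section 6 contains the lower bounds. All proofs are in Appendix A.

## 2. Preliminaries

A Conf-MDP is a tuple $(\mathcal S,\mathcal A,R,\gamma,\mu,\mathcal P,\Pi)$. The state and action spaces are finite, $R(s,a)\in[0,1]$ is the reward, $\gamma\in(0,1)$ is the discount factor, and $\mu$ is the initial distribution. The policy space $\Pi$ is a compact convex set of stationary policies. The model space $\mathcal P$ consists of the mixtures $P_\omega=\sum_{i=1}^M\omega_iP_i$ of $M$ *vertex models*, where the *configuration* $\omega$ ranges over the simplex $\Omega$. A *pair* is a point $x=(\omega,\pi)$ of $\mathcal X=\Omega\times\Pi$. We write $H=1/(1-\gamma)$.

The learner knows everything except the tuple $\theta^*=(P_1,\dots,P_M)$. This tuple belongs to a known compact set $\Theta$ whose affine hull has dimension $d\ge1$. When nothing is known about the vertex models, $d\le M|\mathcal S|^2|\mathcal A|$.

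An *episode* $(s_0,a_0,\dots,s_T,a_T)$ follows $\mu$, $\pi$ and $P_\omega$, and stops with probability $1-\gamma$ after each action. Only states and actions are observed. Let $\mathbb L_x^\theta$ be the distribution of an episode, and define

$$J^\theta(x)=\mathbb E_{\mathbb L^\theta_x}[R(s_T,a_T)],\qquad D_x(\theta,\theta')=\mathrm{TV}(\mathbb L_x^\theta,\mathbb L_x^{\theta'}).$$

Thus $J^\theta\in[0,1]$ is the discounted return multiplied by $1-\gamma$, and $|J^\theta(x)-J^{\theta'}(x)|\le D_x(\theta,\theta')$. Both functions are jointly continuous in their arguments. We write $J=J^{\theta^*}$, and $\nu_x$ for the $\gamma$-discounted state-action distribution under $\theta^*$.

The *advantage* of a target $y\in\mathcal X$ at $x$ is

$$\mathbb A(x,y)=\frac{\mathrm d}{\mathrm d\alpha}J\big(x+\alpha(y-x)\big)\Big|_{\alpha=0}.$$

It is continuous in $(x,y)$ and affine in $y$. It equals the sum of the expected relative advantages of the target policy and the target model in Metelli et al. (2018).

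Learning starts by deploying a given pair $x_0=(\omega_0,\pi_0)$. A *path* is a continuous map $\xi:[0,1]\to\mathcal X$ with $\xi(0)=x_0$.

**Definition 2.1.** The *drawdown* of a path is $\sup_{t\le t'}[J(\xi(t))-J(\xi(t'))]$, and likewise for a sequence of pairs. The *path value* $V_\kappa$ is the supremum of $J(\xi(1))$ over paths with drawdown at most $\kappa$.

Drawdown zero means monotone improvement. The drawdown of a learner is that of the sequence of *all* the pairs it deploys, including those used only to collect data.

**Definition 2.2.** An *$\varepsilon$-ascent* is a path with drawdown zero such that $\max_y\mathbb A(\xi(t),y)\ge\varepsilon$ for all $t$. An *$\varepsilon$-seed* is a policy $\bar\pi\in\Pi$ with $\bar\pi\le2\pi_0$ entrywise and $\mathbb A(x_0,(\omega_0,\bar\pi))\ge\varepsilon$.

An ascent need not move in the improving direction, and it may stay level for any length. It only has to avoid the nearly stationary pairs at which advantage-based methods stop.

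Throughout, $\varepsilon,\delta\in(0,1)$, and $\tilde O$ hides polylogarithmic factors, including those in $1/\delta$.

## 3. Bounds on the Episode Distributions

This section quantifies how an episode distribution depends on the unknown models and on the pair.

### 3.1. Changing the Vertex Models

For $u=(u_1,\dots,u_M)$ in the linear span of $\Theta-\Theta$, let

$$\|u\|=\tfrac12\max_{i,s,a}\|u_i(\cdot|s,a)\|_1,\qquad \|u\|_x=\tfrac\gamma2\,\mathbb E_{(s,a)\sim\nu_x}\Big\|\sum_i\omega_iu_i(\cdot|s,a)\Big\|_1 .$$

The first is a norm in which $\Theta$ has diameter at most $1$. The second is a seminorm with $\|u\|_x\le\|u\|$. The next result is a two-sided form of the standard simulation lemma.

**Proposition 3.1.** *For all $\theta\in\Theta$ and $x\in\mathcal X$,*

$$\tfrac12\|\theta-\theta^*\|_x\le D_x(\theta,\theta^*)\le H\|\theta-\theta^*\|_x .$$

Since $\theta^*$ is arbitrary, we also have $D_x(\theta,\theta')\le H\|\theta-\theta'\|$.

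### 3.2. Changing the Pair

**Proposition 3.2.** *Let $g$ map episodes to $[0,1]$. For all $\theta,x,y$, the expectation of $g$ under $\mathbb L^\theta_{x+\alpha(y-x)}$ has second derivative in $\alpha\in[0,1]$ at most $16H^2$ in absolute value.*

**Proposition 3.3.** *Let $\bar\pi\in\Pi$ satisfy $\bar\pi\le2\pi_0$, and let $x=(\omega_0,\pi_0+\alpha(\bar\pi-\pi_0))$ with $\alpha\ge0$ and $H\alpha^2\le1/2$. For all $\theta,\theta'$,*

$$D_x(\theta,\theta')\le2D_{x_0}(\theta,\theta')+H\alpha^2/2 .$$

Hence a short step toward a seed can be evaluated without leaving $x_0$.

## 4. Lowest-First Iteration

### 4.1. Confidence Sets

LFI takes a threshold $\tau\in(0,1)$, a slack $\bar\kappa\ge0$ and a confidence $\delta$. It collects at most $K$ batches of $n$ episodes, where

$$2^K>\Big(1+\frac{8KH^2}{\tau^2}\Big)^d,\qquad n\ge\frac{256\beta H^2}{\tau^2},\tag{1}$$

with $r=\delta/(2HKn)$ and $\beta=d\log(3/r)+\log(4/\delta)$. The least solutions satisfy $K=O(d\log(2dH/\tau))$ and $n=\tilde O(dH^2/\tau^2)$.

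Fix an $r$-net $\Theta^\circ\subseteq\Theta$ for $\|\cdot\|$ with at most $(3/r)^d$ points. After each batch, permanently discard every net point whose log-likelihood on all data so far is more than $\beta$ below the maximum over $\Theta^\circ$. After $k$ batches, let $\mathcal C_k$ contain the points of $\Theta$ at distance at most $r$ from a survivor. These compact sets decrease with $k$. Define

$$J_k^-(x)=\min_{\theta\in\mathcal C_k}J^\theta(x),\qquad J_k^+(x)=\max_{\theta\in\mathcal C_k}J^\theta(x),\qquad w_k(x)=\max_{\theta,\theta'\in\mathcal C_k}D_x(\theta,\theta').$$

All three functions are continuous, and $J_k^+-J_k^-\le w_k$. If $\mathcal C_k$ is empty, the algorithm halts.

### 4.2. The Algorithm

> **Algorithm 1: Lowest-First Iteration**
>
> 1. Run $n$ episodes with $x_0$.
> 2. For $k=1,\dots,K$:
>    - Set $U_k=\max_{j<k}J_k^+(x_j)$.
>    - Set $\mathcal E_k=\{x\in\mathcal X: J_k^-(x)\ge U_k-\bar\kappa\text{ and } w_k(x)\ge\tau\}$.
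>    - If $\mathcal E_k=\emptyset$ or $k=K$, leave the loop.
>    - Choose $x_k\in\arg\min_{x\in\mathcal E_k}J_k^+(x)$ and run $n$ episodes with it.
> 3. Let $\hat x$ maximize $J_k^-$. Deploy it if $J_k^-(\hat x)\ge U_k-\bar\kappa$. Otherwise keep $x_{k-1}$.

**Lemma 4.1.** *With probability at least $1-\delta$, the following statements hold.*

1. *In every round, $\theta^*\in\mathcal C_k$ and $w_k(x_j)<\tau$ for all $j<k$.*
2. *In the last round, $\mathcal E_k=\emptyset$.*
3. *The drawdown of LFI is at most $\bar\kappa$. Its final return is at least $\max_xJ_k^-(x)-\tau$, where $k$ is the last round.*

### 4.3. Target Choice

Lemma 4.1 holds for any choice of $x_k\in\mathcal E_k$. Choosing the lowest candidate matters for the final performance.

Suppose $x_0$ lies between two hills. A greedy learner climbs the steeper one, and the unexplored part of the other soon falls below its floor. LFI alternates between the slopes and keeps the floor near the lower of the two frontiers. However many hills there are, it makes at most $K$ updates, because each informative deployment constrains the same $d$ parameters. The stretches of a path between informative pairs are never deployed.

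## 5. Theoretical Analysis

### 5.1. Bounded Drawdown

We first compare LFI with a class of competitors that is larger than the class of paths. Call a finite sequence $z_0=x_0,z_1,\dots,z_m$ *$(\tau,\varepsilon)$-predictable* if, for every $i\ge1$ and $\theta\in\Theta$,

$$\max_{j<i}D_{z_j}(\theta,\theta^*)<\tau\quad\Longrightarrow\quad|J^\theta(z_i)-J(z_i)|\le\varepsilon/2 .$$

**Theorem 5.1.** *Let $\kappa\ge0$, and run LFI with $\tau\le\varepsilon/2$ and $\bar\kappa=\kappa+\varepsilon$. With probability at least $1-\delta$, its drawdown is at most $\kappa+\varepsilon$, and its final return is at least $J(z_m)-\varepsilon$ for every $(\tau,\varepsilon)$-predictable sequence with drawdown at most $\kappa$.*

This comparison holds instance by instance. Consider a deterministic learner that receives the episode distribution of each deployed pair with an adversarial error below $\tau$, and that always forecasts its next return within $\varepsilon/4$. When given exact distributions, it produces a predictable sequence, because those answers are also admissible for every $\theta$ in the premise above. If that run has drawdown at most $\kappa$, LFI matches it up to $\varepsilon$, regardless of its length.

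**Corollary 5.1 (Path Value Is Learnable).** *With $\tau=\varepsilon/4$ and $\bar\kappa=\kappa+\varepsilon$, LFI uses $O(d\log(2dH/\varepsilon))$ updates and $\tilde O(d^2H^2/\varepsilon^2)$ episodes. With probability at least $1-\delta$, its drawdown is at most $\kappa+\varepsilon$ and its final return is at least $V_\kappa-\varepsilon$.*

For constant $H$, this rate is optimal up to logarithms, even without a safety requirement. Finding an $\varepsilon$-optimal arm of a Bernoulli linear bandit on the unit sphere of $\mathbb R^d$ takes $\Omega(d^2/\varepsilon^2)$ samples for small $\varepsilon$ and $\delta$ (Wagenmaker et al., 2022). One vertex model for each point of a fine net of the sphere turns this bandit into a Conf-MDP. There $J$ is affine, so $V_0$ is the global optimum.

### 5.2. Exact Monotonicity

The slack in Theorem 5.1 absorbs estimation errors. Without it, the learner cannot certify a move along a level stretch of a path. We therefore thicken the path into a ribbon, by attaching a short improving segment to each of its points. Every informative deployment uses a little of the ribbon's height, and there are at most $K$ such deployments. The ribbon appears only in the proof: the learner knows neither the path nor the improving directions.

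**Theorem 5.2 (Exact Monotonicity).** *Assume that $x_0$ has an $\varepsilon$-seed. Run LFI with*

$$\bar\kappa=0,\qquad\tau=\frac{\varepsilon^2}{64000\,K^3H^2},$$

*where $K$ is the least positive integer satisfying (1) for this choice. Then LFI uses $O(d\log(2dH/\varepsilon))$ updates and $\tilde O(d^8H^6/\varepsilon^4)$ episodes. With probability at least $1-\delta$, the returns of its deployed pairs never decrease, and its final return is at least $J(\xi(1))$ for every $\varepsilon$-ascent $\xi$.*

Some condition on the first step is unavoidable. Take one action, two vertex models and $\omega_0=(1/2,1/2)$. Swapping the vertex models leaves the data at $x_0$ unchanged and reverses the uphill direction.

### 5.3. The Role of the Policy

Joint optimization can make the path value much larger than a local optimum. A mediocre policy is a reserve of performance. It can be improved while the configuration crosses a valley, and weakened while the configuration crosses a hill. Let $J_{\min}(\omega)$ and $J_{\max}(\omega)$ be the smallest and largest returns of a policy under $\omega$.

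**Corollary 5.2.** *Let $\Pi$ contain all stationary policies, let $\mu$ have full support, and let $x_0$ have a $\Delta$-seed with $\Delta\in(0,1)$. Suppose that*

$$J_{\min}(\omega)+\Delta\le J(x_0)\le J_{\max}(\omega)-\Delta$$

*along some continuous curve of configurations from $\omega_0$ to $\omega_1$. Set $\varepsilon=\Delta/(8\lceil H\log(2H/\Delta)\rceil)$. With probability at least $1-\delta$, the learner of Theorem 5.2 is exactly monotone and ends with return at least $J_{\max}(\omega_1)-\Delta$.*

If $\omega_1$ is optimal, this is a global guarantee, and $J_{\max}$ may have any number of local maxima along the curve. The cost does not depend on the smallest entry of $\mu$. The proof mixes state-action distributions, as in the connectivity argument of Zeng et al. (2023) for a fixed MDP.

## 6. Lower Bounds

### 6.1. Optimality of the Benchmark

On some instances, extrapolation lets a learner jump a valley safely. The next result shows that the shape of the landscape never guarantees this. For $f:\Omega\to[0,1]$, let $V_\kappa(f)$ be the path value from $\omega_0$ with $f$ in place of $J$.

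**Theorem 6.1.** *Let $f:\Omega\to[0,1]$ be $L$-Lipschitz in $\ell^1$, with $L\ge1$. Let $\kappa\ge0$, $f(\omega_0)\ge\kappa+2\varepsilon$ and $N\ge1$. There is a class $\Theta$ of one-action Conf-MDPs with*

$$d\le\frac1\varepsilon+2,\qquad H=O\Big(\frac{L^2}{\varepsilon^3}\Big(M+\log\frac{N}{\varepsilon\delta}\Big)\Big),$$

*and a member $\theta^0$ with $|J^{\theta^0}-f|\le\varepsilon$ everywhere, for which the following holds.*

*Suppose a learner uses at most $N$ episodes and, on every member of $\Theta$, has drawdown at most $\kappa$ with probability at least $1-\delta$. Then on $\theta^0$, with probability at least $1-5\delta/\varepsilon$, every pair it deploys has return at most $V_{\kappa+5\varepsilon}(f)+2\varepsilon$.*

For fixed $f$, $\varepsilon$ and $\delta$, the budget $N$ is exponential in $H$. Together with Corollary 5.1, this identifies the path value as the best guarantee that such a landscape supports, up to $O(\varepsilon)$ changes in return and drawdown.

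### 6.2. Gradual Updates

Although the benchmark is defined by paths, following one can be exponentially slow.

**Theorem 6.2.**

1. *For every even $\ell$, there is a Conf-MDP with $2\ell$ vertex models, two actions, and $|\mathcal S|$ and $H$ polynomial in $\ell$, with the following properties. The initial pair has return in $[0.099,0.1]$ and has a $\frac1{25}$-seed. Some $\frac1{25}$-ascent reaches return $0.94$. Every polygonal path that stays in $\{J\ge0.01\}$ and exceeds return $1/4$ has at least $2^{\ell/2}/\ell$ segments.*
2. *Given a fully known Conf-MDP and $x_0$, it is PSPACE-hard to distinguish $V_0\ge0.94$ from $V_{0.08}\le1/4$.*

The first part applies to SPMI. Its decoupled bound on the improvement is a linear function of the update minus a nonnegative term that is homogeneous of degree two. If the bound is nonnegative for an update, it is nonnegative for every shorter update in the same direction. Hence any sequence of certified updates traces a polygonal path in $\{J\ge J(x_0)\}$.

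On these instances, SPMI needs exponentially many updates to exceed $1/4$. LFI reaches $0.94$ with polynomially many episodes and exact monotonicity, without knowing the vertex models.

## 7. Discussion and Conclusions

For vertex models in a known set of dimension $d$, the performance reachable by a monotone path can be learned with polynomially many episodes and an arbitrarily small drawdown. With a seed and an advantage margin along the path, the drawdown can be zero.

**Why not a fixed safety threshold?** A threshold at $J(x_0)$ lets the learner give up everything it has gained. Drawdown protects those gains, and this is what makes the order of the experiments matter.

**Why not draw the configuration at random?** Averaging over a random draw in each episode makes the problem convex, but it permits episodes under arbitrarily bad configurations. Our guarantee concerns every pair that is actually installed.

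The results have three main limitations. LFI solves nonconvex problems over confidence sets, and we give no efficient way to do so. We do not claim that the exponents in Theorem 5.2 are optimal. Theorem 6.1 is a worst case over environments with a given landscape, so it does not limit every individual instance. Identifying model spaces on which the lowest-first rule is tractable is a natural next step.

## A. Proofs and Derivations

### Proof of Proposition 3.1

Run the process without stopping. Let $p_t$ and $q_t$ be the laws of $(s_t,a_t)$ under $\theta^*$ and $\theta$, and let $P$ and $P'$ be the corresponding kernels at $\omega$. Let $D^{(t)}$ be the total variation between the two laws of $(s_0,a_0,\dots,s_t,a_t)$. Put $e_t=\mathrm{TV}(p_t\otimes P,p_t\otimes P')$. Since $T$ is observed and independent of the process,

$$D_x(\theta,\theta^*)=(1-\gamma)\sum_t\gamma^tD^{(t)},\qquad\|\theta-\theta^*\|_x=(1-\gamma)\sum_t\gamma^{t+1}e_t .$$

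Coupling the transitions one at a time gives $D^{(t)}\le\sum_{j<t}e_j$, which yields the upper bound. The triangle inequality gives

$$e_t\le\mathrm{TV}(p_t\otimes P,q_t\otimes P')+\mathrm{TV}(q_t,p_t)\le2D^{(t+1)},$$

which yields the lower bound. ∎

### Proof of Proposition 3.2

Given $T$, the episode law is $\mu$ times a product of $m=2T+1$ stochastic kernels. Each kernel is affine in $\alpha$, and the rows of its derivative have $\ell^1$-norm at most $2$. The second derivative of the product therefore has $\ell^1$-norm at most $4m(m-1)$. It also has total mass zero, so its integral against $g$ is at most $2m(m-1)$ in absolute value. Finally, $\mathbb E[m(m-1)]=(H-1)(8H-2)\le8H^2$. ∎

### Proof of Proposition 3.3

On the support of $\pi_0$, let $h=\bar\pi/\pi_0-1\in[-1,1]$. This function has mean zero under $\pi_0(\cdot|s)$. For every $\theta$, the density of $\mathbb L_x^\theta$ with respect to $\mathbb L_{x_0}^\theta$ is the same function

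$$Z=\prod_{t\le T}\big(1+\alpha h(s_t,a_t)\big).$$

Under any $\mathbb L_{x_0}^\theta$, successive conditioning gives

$$\mathbb E(Z-1)^2\le\mathbb E(1+\alpha^2)^{T+1}-1=\frac{\alpha^2}{1-\gamma-\gamma\alpha^2}\le2H\alpha^2 .$$

Using $Z\le2+(Z-1)^2/4$ and summing over episodes,

$$D_x(\theta,\theta')=\tfrac12\sum Z\,\big|\mathbb L^\theta_{x_0}-\mathbb L^{\theta'}_{x_0}\big|\le2D_{x_0}(\theta,\theta')+\tfrac18\sum(Z-1)^2\big(\mathbb L^\theta_{x_0}+\mathbb L^{\theta'}_{x_0}\big).$$

The last term is at most $H\alpha^2/2$. ∎

### Proof of Lemma 4.1

*Part 1.* Let $\theta^\circ$ be a net point within $r$ of $\theta^*$, and suppose first that it generates the data. For $\theta\in\Theta^\circ$, let $Z_k(\theta)$ be the likelihood ratio of $\theta$ to $\theta^\circ$ after $k$ batches. Any two distributions satisfy $\sum\sqrt{pq}\le\exp(-\mathrm{TV}(p,q)^2/2)$. Hence both

$$Z_k(\theta)\qquad\text{and}\qquad Z_k(\theta)^{1/2}\exp\Big(\frac n2\sum_{j<k}D_{x_j}(\theta,\theta^\circ)^2\Big)$$

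are nonnegative supermartingales starting at $1$. By Ville's inequality and a union bound, all of them stay below $e^\beta$ with probability at least $1-\delta/2$. On this event, $\theta^\circ$ survives. Moreover, every survivor has $Z_k(\theta)\ge e^{-\beta}$, and therefore $n\sum_{j<k}D_{x_j}(\theta,\theta^\circ)^2\le3\beta$.

By Proposition 3.1, the laws of the whole interaction under $\theta^\circ$ and $\theta^*$ differ by at most $KnHr=\delta/2$ in total variation. The event thus has probability at least $1-\delta$ under $\theta^*$, and we work on it from now on.

We have $\theta^*\in\mathcal C_k$. For any $\theta\in\mathcal C_k$, replacing $\theta$ by a nearby survivor and $\theta^*$ by $\theta^\circ$ changes each distance by at most $2Hr$. Thus

$$\sum_{j<k}D_{x_j}(\theta,\theta^*)^2\le\frac{6\beta}n+8KH^2r^2\le\frac{8\beta}n\le\frac{\tau^2}{32H^2}.\tag{2}$$

In particular, $w_k(x_j)<\tau$ for $j<k$.

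*Part 2.* Suppose that $\mathcal E_1,\dots,\mathcal E_K$ are all nonempty, and pick any $x_K\in\mathcal E_K$. Put $\sigma=\tau/(2H)$. Since $w_k(x_k)\ge\tau$, some $\theta_k\in\mathcal C_k$ has $D_{x_k}(\theta_k,\theta^*)\ge\tau/2$. By Proposition 3.1 and (2), the vector $u_k=\theta_k-\theta^*$ satisfies

$$\|u_k\|_{x_k}\ge\sigma,\qquad\sum_{j<k}\|u_k\|_{x_j}^2\le\sigma^2/2 .$$

John's theorem gives a Euclidean norm on the span of $\Theta-\Theta$ with $\|u\|\le|u|\le\sqrt d\,\|u\|$. By the Hahn–Banach theorem, there is $g_k$ with $|\langle g_k,u\rangle|\le\|u\|_{x_k}$ for all $u$, with equality at $u_k$. In particular, $|g_k|\le1$. Let

$$\Lambda_k=\frac{\sigma^2}{2d}I+\sum_{1\le j<k}g_jg_j^\top .$$

Then $u_k^\top\Lambda_ku_k\le\sigma^2$, so the Cauchy–Schwarz inequality gives $g_k^\top\Lambda_k^{-1}g_k\ge1$. Thus $\det\Lambda_{k+1}\ge2\det\Lambda_k$. Bounding the last determinant through its trace gives $2^K\le(1+2K/\sigma^2)^d$, which contradicts (1).

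*Part 3.* A pair $x$ deployed in round $k$ satisfies

$$J(x)\ge J_k^-(x)\ge U_k-\bar\kappa\ge\max_{j<k}J(x_j)-\bar\kappa,$$

which bounds the drawdown. If $\hat x$ is deployed, the final return is at least $J_k^-(\hat x)$. Otherwise, Part 1 gives

$$J(x_{k-1})\ge\max_{j<k}J(x_j)-\bar\kappa\ge U_k-\tau-\bar\kappa>J_k^-(\hat x)-\tau .\qquad∎$$

Since the confidence sets decrease, we also have

$$U_{k+1}\le\max\{U_k,J_k^+(z)\}\quad\text{for every }z\in\mathcal E_k .\tag{3}$$

This is the only place where the lowest-first rule is used.

### Proof of Theorem 5.1

Work on the event of Lemma 4.1, which already bounds the drawdown. Fix a predictable sequence with drawdown at most $\kappa$, and put $F_i=\max_{j\le i}J(z_j)$. Let $i_k$ be the first index with $w_k(z_{i_k})\ge\tau$, if one exists. Then $i_k\ge1$. Since $w_k$ decreases with $k$, the index $i_k$ is nondecreasing, and once it ceases to exist it never exists again.

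We claim that, as long as $i_k$ exists,

$$U_k\le F_{i_k}+\varepsilon/2\qquad\text{and}\qquad z_{i_k}\in\mathcal E_k .$$

The inequality holds for $k=1$ because $U_1\le J(x_0)+\tau$. Assume it in round $k$, and write $z=z_{i_k}$. Every $\theta\in\mathcal C_k$ has $D_{z_j}(\theta,\theta^*)<\tau$ for all $j<i_k$. By predictability, $J_k^\pm(z)$ are within $\varepsilon/2$ of $J(z)$. Hence

$$J_k^-(z)\ge F_{i_k}-\kappa-\varepsilon/2\ge U_k-\bar\kappa,$$

so $z\in\mathcal E_k$. Now (3) gives $U_{k+1}\le F_{i_k}+\varepsilon/2$, which completes the induction.

In the last round $\mathcal E_k$ is empty, so $i_k$ does not exist. Thus $J_k^-(z_m)\ge J(z_m)-\tau$. By Lemma 4.1, the final return is at least $J(z_m)-2\tau\ge J(z_m)-\varepsilon$. ∎

### Proof of Corollary 5.1

Let $\xi$ have drawdown at most $\kappa$. By uniform continuity, we can take points $z_0=\xi(0),\dots,z_m=\xi(1)$ in order along $\xi$ so that every $J^\theta$ changes by at most $\varepsilon/8$ between consecutive points. If $D_{z_{i-1}}(\theta,\theta^*)<\varepsilon/4$, then

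$$|J^\theta(z_i)-J(z_i)|\le\varepsilon/8+\varepsilon/4+\varepsilon/8=\varepsilon/2 .$$

The sequence is therefore $(\varepsilon/4,\varepsilon)$-predictable. Apply Theorem 5.1 and take the supremum over $\xi$. There are at most $K$ updates and $Kn$ episodes. ∎

### Proof of Theorem 5.2

The first condition in (1) becomes $2^K>(1+CK^7H^6/\varepsilon^4)^d$ for an absolute constant $C$. This gives the stated bounds on $K$ and $Kn$. Work on the event of Lemma 4.1, on which the drawdown is zero. Fix an $\varepsilon$-ascent $\xi$, and set

$$\eta=\frac{\varepsilon^2}{3200K^2H^2},\qquad B=5K\eta,\qquad\rho=\frac{2B}\varepsilon=\frac{\varepsilon}{320KH^2}.$$

Then $\eta=32H^2\rho^2$ and $\tau=\eta/(20K)$.

*Step 1: the ribbon.* For each $t$, choose a target with advantage at least $\varepsilon$ at $\xi(t)$, using the seed for $t=0$. Each target has advantage above $\varepsilon/2$ on a neighborhood of its $t$. For $t>0$, choose this neighborhood to exclude $0$. Since $\mathbb A$ is affine in the target, a partition of unity gives a continuous choice of targets with advantage above $\varepsilon/2$.

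Shrinking these targets toward $\xi(t)$ gives a continuous $y(t)\in\mathcal X$ with $\mathbb A(\xi(t),y(t))=\varepsilon/2$. The pair $y(0)$ has configuration $\omega_0$ and a policy bounded by $2\pi_0$. For $b\in[0,B]$, define

$$\Gamma(t,b)=\xi(t)+\frac{2b}\varepsilon\big(y(t)-\xi(t)\big)\in\mathcal X .$$

By Proposition 3.2,

$$|J(\Gamma(t,b))-J(\xi(t))-b|\le8H^2\rho^2\le\eta .\tag{4}$$

*Step 2: the first uncertain segment.* The function $W_k(t)=\max_bw_k(\Gamma(t,b))$ is continuous in $t$ and nonincreasing in $k$. Proposition 3.3 and Lemma 4.1 give

$$W_k(0)\le2\tau+H\rho^2/2<\eta .$$

Let $t_k$ be the first $t$ with $W_k(t)\ge\eta$, if one exists. It is nondecreasing in $k$, and once it ceases to exist it never exists again. By continuity, $W_k(t_k)=\eta$. With (4), this gives

$$|J_k^\pm(\Gamma(t_k,b))-J(\xi(t_k))-b|\le2\eta\quad\text{for all }b\in[0,B].\tag{5}$$

*Step 3: an informative pair at a prescribed height.* Let $b_1=(5k-1)\eta$ and $b_2=5k\eta$. Both lie in $[0,B]$ because $k\le K$. We show that $w_k(\Gamma(t_k,b_i))\ge\tau$ for some $i\in\{1,2\}$.

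Since $W_k(t_k)=\eta$, there are $\theta,\theta'\in\mathcal C_k$, a set $E$ of episodes and $b^*\in[0,B]$ such that

$$\phi(b)=\mathbb L^\theta_{\Gamma(t_k,b)}(E)-\mathbb L^{\theta'}_{\Gamma(t_k,b)}(E)$$

satisfies $\phi(b^*)=\eta$. Proposition 3.2 gives $|\phi''|\le32H^2(2/\varepsilon)^2=\eta/B^2$. Lagrange's remainder formula for the line through $b_1$ and $b_2$ yields

$$\eta\le\frac{|b_2-b^*|\,|\phi(b_1)|+|b^*-b_1|\,|\phi(b_2)|}{\eta}+\frac{B^2}2\cdot\frac\eta{B^2}\le10K\max_i|\phi(b_i)|+\frac\eta2 .$$

Hence $\max_i|\phi(b_i)|\ge\eta/(20K)=\tau$, as required.

*Step 4: the floor stays below the ribbon's top.* We claim that, as long as $t_k$ exists,

$$U_k\le J(\xi(t_k))+(5k-3)\eta\qquad\text{and}\qquad\mathcal E_k\neq\emptyset .$$

The inequality holds for $k=1$, because $U_1\le J(x_0)+\tau$ and $J\circ\xi$ is nondecreasing. Assume it in round $k$, and let $z$ be the informative pair from Step 3. By (5),

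$$J_k^-(z)\ge J(\xi(t_k))+(5k-3)\eta\ge U_k,\qquad J_k^+(z)\le J(\xi(t_k))+(5k+2)\eta .$$

Thus $z\in\mathcal E_k$. If $t_{k+1}$ exists, then $J(\xi(t_{k+1}))\ge J(\xi(t_k))$, and (3) gives the inequality for $k+1$.

In the last round $\mathcal E_k$ is empty, so $t_k$ does not exist and $W_k(1)<\eta$. By (4) and Lemma 4.1, the final return is at least

$$J_k^-(\Gamma(1,B))-\tau\ge J(\xi(1))+B-2\eta-\tau\ge J(\xi(1)).\qquad∎$$

### Proof of Corollary 5.2

We construct an $\varepsilon$-ascent. For fixed $\omega$, the discounted state-action distributions of all policies, stationary or not, form a convex set on which the return is linear. Each such $\nu$ is generated by the stationary policy $\nu(s,a)/\nu(s)$, where $\nu(s)$ is the state marginal (Puterman, 2014, Section 6.9). This map is continuous because $\mu$ has full support. We may therefore describe the path through its distributions.

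Suppose that $\nu_x=\lambda\nu'+(1-\lambda)\nu''$ for distributions $\nu',\nu''$ under the same configuration. Then

$$\max_y\mathbb A(x,y)\ge\lambda\big(J(\nu')-J(x)\big).\tag{6}$$

To see this, let $\pi$ and $\pi'$ generate $\nu_x$ and $\nu'$. Take the target policy that equals $\pi+\frac{\lambda\nu'(s)}{\nu_x(s)}(\pi'-\pi)$ in state $s$. Its advantage is $\lambda\,\mathbb E_{\nu'}[A^x(s,a)]$, where $A^x$ is the usual advantage function of $x$. The performance difference identity (Kakade & Langford, 2002) states that this expectation equals $J(\nu')-J(x)$.

Let $\nu^\uparrow(\omega)$ mix the distributions of the deterministic policies with weights proportional to $(J(\omega,\pi)-J_{\max}(\omega)+\Delta/2)_+$. Define $\nu^\downarrow(\omega)$ symmetrically. Both are continuous in $\omega$. Their returns satisfy $J^\uparrow\ge J_{\max}-\Delta/2$ and $J^\downarrow\le J_{\min}+\Delta/2$.

For $c\in[J^\downarrow+\Delta/2,J^\uparrow-\Delta/2]$, let $\nu(\omega,c)$ be the mixture of these two distributions with return $c$. By (6), it admits an advantage of at least

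$$\frac{(c-J^\downarrow)(J^\uparrow-c)}{J^\uparrow-J^\downarrow}\ge\frac\Delta4 .$$

The path has three stages.

1. At $\omega_0$, interpolate linearly from $\nu_{x_0}$ to $\nu(\omega_0,J(x_0))$.
2. Follow $\nu(\omega,J(x_0))$ along the given curve.
3. At $\omega_1$, raise $c$ to $J^\uparrow-\Delta/2\ge J_{\max}(\omega_1)-\Delta$.

The return never decreases. An advantage of $\Delta/4$ is available in stages 2 and 3. By (6), an advantage of $\Delta/8$ is available in the second half of stage 1.

It remains to treat the first half of stage 1. Let $G_t$ be the gain in return from using the seed $\bar\pi$ at time $t$ and $\pi_0$ at all other times. Then $G_t\le\gamma^t$, and $\sum_tG_t$ equals the advantage of the seed, which is at least $\Delta$. With $m=\lceil H\log(2H/\Delta)\rceil$, the terms with $t\ge m$ sum to at most $\Delta/2$. Hence some $G_t$ is at least $\Delta/(2m)$.

Since $2\pi_0-\bar\pi$ is also a policy, $\nu_{x_0}$ is the average of the two distributions obtained by using $\bar\pi$ and $2\pi_0-\bar\pi$ at this time $t$. In the first half of stage 1, the former has weight at least $1/4$. By (6), an advantage of $\Delta/(8m)=\varepsilon$ is available. Theorem 5.2 now applies. ∎

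### Proof of Theorem 6.1

*Construction.* Set

$$q=\lceil1/\varepsilon\rceil+1,\qquad h=\frac{\varepsilon}{3L},\qquad p=\min\Big\{\frac\varepsilon4,\frac\delta N\Big\},\qquad m=\Big\lceil\frac{2(M+\log(1/p))}{h^2}\Big\rceil,$$

and let $H=4(m+1)/\varepsilon$. Put $c_j=f(\omega_0)+j\varepsilon$. For $1\le j\le q$, let $\mathcal Z_j$ be the set of endpoints of paths that have $f$-drawdown at most $\kappa+5\varepsilon$ and stay in $\{f\le c_j\}$. These sets are nested and contain $\omega_0$. Distances below are in $\ell^1$.

For the first $m$ steps, the state is a vector of counts, and vertex model $i$ increments count $i$. By Hoeffding's inequality and a union bound over subsets, the resulting frequency vector $\hat\omega$ satisfies

$$\Pr(\|\hat\omega-\omega\|_1\ge h)\le2^Me^{-mh^2/2}\le p .$$

The next transition leads to an absorbing goal or an absorbing sink. The goal has reward $1$, and all other states have reward $0$. Under $\theta^0$, the goal has probability $f(\hat\omega)$. Under $\theta^j$ the same holds, except that the probability is $0$ when $\mathrm{dist}(\hat\omega,\mathcal Z_j)\ge2h$.

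Let $\Theta=\{\theta^0,\dots,\theta^q\}$, whose dimension is at most $q$. We have

$$|J^{\theta^0}-f|\le\frac{m+1}H+Lh+p\le\varepsilon .$$

*A safe learner cannot jump out of $\mathcal Z_j$.* Let $T_j$ be the first time at which the learner deploys a configuration farther than $h$ from $\mathcal Z_j$, and call that configuration $\omega^{(j)}$. The histories up to this choice, under $\theta^0$ and under $\theta^j$, differ by at most $Np\le\delta$ in total variation.

Under $\theta^j$, a configuration at distance at least $3h$ from $\mathcal Z_j$ has return at most $p$. The initial return is at least $f(\omega_0)-\varepsilon-p>\kappa+p$, so deploying such a configuration violates safety. Hence under $\theta^0$, with probability at least $1-(2q+1)\delta\ge1-5\delta/\varepsilon$, both of the following hold.

- The deployed sequence has $f$-drawdown at most $\kappa+2\varepsilon$.
- For every $j$ such that $T_j$ occurs, $\mathrm{dist}(\omega^{(j)},\mathcal Z_j)<3h$.

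*The learner can leave $\mathcal Z_j$ only near level $c_j$.* On this event, we show by induction on $j$ that $f(\omega^{(j)})>c_j-\varepsilon$ whenever $T_j$ occurs. Write $\omega=\omega^{(j)}$, and let $i\le j$ be the least index with $\mathrm{dist}(\omega,\mathcal Z_i)<3h$.

By time $T_j$, the learner has deployed a point with $f>c_{i-1}-\varepsilon$. For $i=1$, this point is $\omega_0$. For $i>1$, it is $\omega^{(i-1)}$, because $T_{i-1}\le T_j$. The drawdown bound therefore gives $f(\omega)\ge c_i-\kappa-4\varepsilon$.

Choose $z\in\mathcal Z_i$ within $3h$ of $\omega$. Take a path witnessing $z\in\mathcal Z_i$, and extend it by the segment from $z$ to $\omega$. On this segment $f$ varies by at most $\varepsilon$, so it stays at least $c_i-\kappa-5\varepsilon$. The extended path thus has drawdown at most $\kappa+5\varepsilon$. Since $\omega\notin\mathcal Z_j$, the path must exceed level $c_j$, and it can do so only on the segment. Hence $f(\omega)>c_j-\varepsilon$.

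Finally, $c_q-\varepsilon>1$, so $T_q$ does not occur. Every deployed configuration is within $h$ of $\mathcal Z_q$, and its return is at most $V_{\kappa+5\varepsilon}(f)+Lh+\varepsilon\le V_{\kappa+5\varepsilon}(f)+2\varepsilon$. ∎

### Proof of Theorem 6.2

The *solution graph* of a formula joins satisfying assignments that differ in one variable. We use two results of Gopalan et al. (2009).

- Deciding whether two given solutions of a 3-CNF formula are connected in this graph is PSPACE-complete.
- For even $\ell$, there is a 3-CNF formula with $\ell$ variables and $O(\ell^2)$ clauses whose solution graph is a path of length greater than $2^{\ell/2}$.

*Construction.* Fix a formula on $\ell$ variables and distinct solutions $u,v$. Index the vertex models by $(j,b)\in[\ell]\times\{0,1\}$. To *sample variable $j$*, the process waits in a state that only the models $(j,0)$ and $(j,1)$ leave, with outcomes $0$ and $1$ respectively. The outcome is $1$ with probability $y_j=\omega_{j1}/(\omega_{j0}+\omega_{j1})$.

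In the initial state, the agent either quits to a sink or proceeds. Let $q$ be the probability of proceeding. Actions have no effect elsewhere, and $\Pi$ contains all stationary policies. After proceeding, the process runs three phases.

1. It tests each clause 35 times by sampling all its variables, and moves to the sink if a test falsifies the clause.
2. It samples all $\ell$ variables four times.
3. If all four assignments equal $v$, it moves to an absorbing goal. Otherwise it moves to the goal with probability $1/5$ and to the sink with probability $4/5$.

Only the goal has nonzero reward, equal to $1$. If a complete run takes $m$ samples, then $O(m)$ states suffice. Set $H=100(\ell m+2)$.

Let $G(y)$ be the probability of passing all clause tests, and let $F(y)$ be the probability that one sampled assignment equals $v$. If some $\omega_{j0}+\omega_{j1}$ vanishes, then $J=0$. Otherwise,

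$$J\le q\,G(y)\Big(\frac15+\frac45F(y)^4\Big).\tag{7}$$

Call $\omega$ *balanced* if $\omega_{j0}+\omega_{j1}=1/\ell$ for all $j$. Each sample then takes a geometric time with mean $\ell$, independently of its outcome. So on balanced configurations, $J$ equals the right side of (7) times a constant $c$ with $0.99=1-(\ell m+2)/H\le c\le1$.

Let $x_0$ consist of the balanced configuration with $y=u$ and the uniform policy. Then $J(x_0)=c/10$, and always proceeding is a $\frac1{25}$-seed.

*Connected solutions give an ascent.* Follow a simple path from $u$ to $v$ in the solution graph. Move one coordinate of $y$ at a time, keeping $\omega$ balanced and $q=1/2$. Throughout, $G=1$. Also, $F=0$ until the last edge, on which it increases to $1$. Then raise $q$ to $0.95$. The return never decreases and ends at $0.95c\ge0.94$. The target $q=1$ always has advantage at least $0.05c\ge1/25$.

*Safe paths give walks in the solution graph.* A *rounding* of $y$ rounds each coordinate to a nearest bit, with ties broken arbitrarily. If some rounding falsifies a clause, each test of that clause fails with probability at least $1/8$. Then $J\le(7/8)^{35}<0.01$. If some rounding differs from $v$, then $F\le1/2$, and (7) gives $J\le1/4$.

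Along a path in $\{J\ge0.01\}$, the vector $y$ is well defined and continuous. The roundings at any time form a subcube of solutions, which contains all roundings at nearby times. Their component in the solution graph is therefore constant. If $u$ and $v$ are disconnected, such a path never exceeds return $1/4$. Since $J(x_0)-0.08\ge0.01$, this gives $V_{0.08}\le1/4$. Together with the ascent above, this proves Part 2.

On a straight segment in $\{J\ge0.01\}$, each $y_j$ is a ratio of affine functions with positive denominator, so it is monotone. The bit $\mathbf 1[y_j>1/2]$ changes at most once, and only at a time when $y_j=1/2$. Bits that change together can be flipped one at a time within the subcube of roundings. Each segment thus corresponds to a walk of at most $\ell$ edges in the solution graph. Taking $u$ and $v$ to be the ends of the exponentially long path proves Part 1. ∎
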